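# A Short Proof of the Corradi–White Theorem on Testing for Constant Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Corradi and White test whether a diffusion has constant variance by comparing local and global averages of squared increments. We give a short, self-contained proof that the correctly normalized statistic is asymptotically chi-square under the null, and that it diverges when the variance at some evaluation point differs from its time average. One expansion covers both averages and all three of their models. We assume that the drift has bounded paths, that the variance has continuous paths, and that the bandwidth satisfies $\xi_n\to0$ and $n\xi_n\to\infty$. These conditions are weaker than the original ones. The original statement needs three corrections, which we make explicit: a factor $\sqrt2$, the normalization at the endpoints, and an upper bound on the critical values.

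## 1. Introduction

Option prices computed from a diffusion model depend on how its variance is specified, and the first specification to check is a constant. Corradi and White (1999, CW hereafter) proposed a test of this hypothesis for a process observed at intervals $1/n$ over the fixed span $[0,1]$. It compares realized variance with kernel estimates of the variance at $m$ chosen dates. Their main result on this test, Theorem 2.3, gives a chi-square limit under the null and divergence under time dependent and state dependent alternatives. Our purpose is to prove all three parts of that theorem by one elementary argument. Their tests of other parametric specifications are not treated here.

CW prepare for the theorem with two other results: a rate for realized variance in each of their three models (their Theorem 2.1), and a central limit theorem for the kernel estimator due to Florens-Zmirou (their Theorem 2.2). Later work provides general versions of both ingredients; see Jacod and Protter (2012). For example, Alvarez, Panloup, Pontier and Savy (2012) treat the local estimator by localizing the coefficients, splitting the error into five terms, and checking the conditions of a martingale central limit theorem. Liu, Liu and Zhang (2020) build a related test on such local and global limit theorems. The drift can also be removed by a change of measure, as in Mykland and Zhang (2009), but this requires dividing by the volatility, which may vanish under CW's alternatives.

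Three more elementary arguments are closest to ours. Bollerslev, Li and Liao (2021) couple the local estimator with a chi-square variable by approximating the volatility by a constant over the window. That approach needs a bound on the approximation error, and a separate argument for realized variance. Brutsche and Riepl (2026) use exact chi-square laws to test for constancy, in a model with no drift and non-random variance. Bolko, Christensen, Pakkanen and Veliyev (2020, Appendix A.5) bound the error of realized variance by applying Itô's formula to the squared increments, drift included. They use Burkholder's inequality and fourth moments of both coefficients.

The devices we use are all known. The Itô identity for a squared increment is classical, and the reduction to chi-square variables appears in the papers just cited. Discarding a smooth component by the triangle inequality is familiar from work on power variation (e.g. Corcuera, Nualart and Woerner, 2006). The simplification comes from combining them as follows.

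1. Both estimators are the same squared seminorm of the path, taken over different sets of increments. One pathwise inequality therefore removes the drift from both, and no moment of the drift or of the process is needed.
2. Each squared increment is centered at its own integrated variance, so the volatility is never approximated inside a stochastic integral. The centered terms are handled by a single second moment calculation, valid in all three models.
3. A limit distribution is needed only under the null, where these same terms are independent and identically distributed.

Apart from elementary probability, the proof uses Itô's formula for a square, the Itô isometry, one stopping time, and the central limit theorem for i.i.d. variables. It uses no martingale or triangular array limit theorem, no Burkholder inequality and no change of measure. Even the consistency of realized variance is proved rather than quoted.

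Section 2 states the expansion and the theorem, and compares the statement with that of CW. Section 3 recovers their two preliminary theorems as by-products. Section 4 contains closing remarks, and the proofs are in the Appendix.

## 2. Testing for Constant Variance

Let $W$ be a standard Brownian motion on a filtered probability space satisfying the usual conditions. Let
$$X_t=X_0+\int_0^t b_s\,ds+Y_t,\qquad Y_t=\int_0^t\sigma_s\,dW_s,\qquad t\in[0,1],\tag{2.1}$$
with $b$ and $\sigma$ progressively measurable. Write $v_t=\sigma_t^2$ and $V=\int_0^1v_s\,ds$.

**ASSUMPTION B**

There is a finite random variable $B$ such that, almost surely, $|b_t|\le B$ for all $t\in[0,1]$. The paths of $v$ are almost surely continuous on $[0,1]$.

CW consider continuous solutions on $[0,1]$ with $b_t=b(X_t)$, where $b(\cdot)$ is locally Lipschitz, under three data generating processes (DGPs).

**DGP 2.1:** $\sigma_t=\sigma_0$, a non-random constant with $\sigma_0^2>0$.

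**DGP 2.2:** $\sigma_t=\sigma(t)$ is non-random, and $\sigma^2(\cdot)$ is Lipschitz.

**DGP 2.3:** $\sigma_t=\sigma(X_t)$, and $\sigma(\cdot)$ is locally Lipschitz.

They also impose growth conditions, which rule out explosion. In each case $b_t$ and $v_t$ have continuous paths on $[0,1]$, so Assumption B holds.

Put $\Delta_if=f_{(i+1)/n}-f_{i/n}$ and $J_i=[i/n,(i+1)/n]$. For a set $I\subset\{1,\dots,n-1\}$ and a number $k>0$, define
$$Q_{I,k}(f)=\frac nk\sum_{i\in I}(\Delta_if)^2 .$$
The parametric estimator is
$$\hat\sigma_n^2=\sum_{i=1}^{n-1}(\Delta_iX)^2=Q_{\{1,\dots,n-1\},\,n}(X).$$
Fix distinct points $\tau_1,\dots,\tau_m\in[0,1]$ and a non-random bandwidth $\xi_n>0$. Let $w_j=2$ if $0<\tau_j<1$, and $w_j=1$ if $\tau_j\in\{0,1\}$. The nonparametric estimator is
$$\hat s_n^2(\tau_j)=Q_{I_j,k_j}(X),\qquad I_j=\{1\le i\le n-1:\ |i/n-\tau_j|<\xi_n\},\qquad k_j=w_j\,n\xi_n .$$
The test is based on the vector $A_n=(A_{n,1},\dots,A_{n,m})'$ and its squared length:
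$$A_{n,j}=\frac{\sqrt{k_j}\,\big(\hat s_n^2(\tau_j)-\hat\sigma_n^2\big)}{\sqrt2\,\hat\sigma_n^2},\qquad M_n=A_n'A_n .\tag{2.2}$$
We set $A_n=0$ if $\hat\sigma_n^2=0$.

The following expansion applies to both estimators.

**LEMMA 2.1**

Let Assumption B hold, and put $\eta_i=n\big[(\Delta_iY)^2-\int_{J_i}v_s\,ds\big]$. Let $I=I(n)$ and $k=k(n)$ be non-random, with $k\to\infty$ and $|I|/k\to1$. Then $\sum_{i\in I}\eta_i=O_p(\sqrt k)$, and
$$Q_{I,k}(X)=\frac nk\sum_{i\in I}\int_{J_i}v_s\,ds+\frac1k\sum_{i\in I}\eta_i+O_p(n^{-1/2}).\qquad\square\tag{2.3}$$

The first term of (2.3) determines the power of the test, and the second its null distribution.

**THEOREM 2.2** (CW's Theorem 2.3, corrected and under weaker assumptions)

Let Assumption B hold, and suppose that $\xi_n\to0$ and $n\xi_n\to\infty$.

(i) If $\sigma_t=\sigma_0$ is a non-random constant with $\sigma_0^2>0$, then $A_n\Rightarrow N(0,\mathrm{Id}_m)$ and $M_n\Rightarrow\chi^2_m$.

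(ii) Suppose that, almost surely, $v_{\tau_j}\ne V$ for at least one $j$. Then
$$\frac{M_n}{n\xi_n}\ \xrightarrow{\ p\ }\ D=\sum_{j=1}^m\frac{w_j}2\Big(\frac{v_{\tau_j}}V-1\Big)^2,\qquad 0<D<\infty\ \text{ a.s.}\tag{2.4}$$
In particular, $P[M_n>C_n]\to1$ for every non-random sequence $C_n=o(n\xi_n)$. $\square$

Part (i) gives CW's part (i). Part (ii) gives their part (ii) when $v_t=\sigma^2(t)$, and their part (iii) when $v_t=\sigma^2(X_t)$. It also identifies the limit $D$. CW require $n$ times a power of $\xi_n$ to tend to zero, which is stronger than $\xi_n\to0$.

The statement departs from the wording of CW in three places, in each of which the literal wording cannot hold. These remarks and our theorem references concern a manuscript version of their paper. Its appendix and the journal version were not available to us.

*The constant.* At interior points our estimators are exactly those of CW, but they scale the difference by $\sqrt{n\xi_n}$ where (2.2) has $\sqrt{2n\xi_n}$. Their statistics are thus $A_n/\sqrt2$ and $M_n/2$. By (i), the null limits of these are $N(0,\frac12\mathrm{Id}_m)$ and $\frac12\chi^2_m$. The reason is that a two-sided window holds about $2n\xi_n$ increments. The factor has no effect on divergence.

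*The endpoints.* CW allow $\tau_j\in\{0,1\}$ but keep the divisor $2n\xi_n$ in the estimator. Half of the window is then empty, so under the null that estimator tends to $\sigma_0^2/2$ and the statistic diverges. Taking $w_j=1$ makes the theorem valid on all of $[0,1]$.

*The critical values.* CW ask that $C_n/(n\xi_n)^{1-\alpha}\to\infty$ for all $\alpha\in(0,1)$. Part (ii) gives power tending to one for sequences of this kind, such as $C_n=n\xi_n/\ln(n\xi_n)$. An upper bound is also needed, since (2.4) shows that $P[M_n>C_n]\to0$ when $C_n/(n\xi_n)\to\infty$. The condition $C_n=o(n\xi_n)$ on positive critical values cannot be weakened, because $D$ can be an arbitrarily small constant under DGP 2.2.

## 3. Parametric and Nonparametric Estimation of the Variance

The proof of Theorem 2.2 uses neither of CW's preliminary theorems. Both follow from Lemma 2.1.

**COROLLARY 3.1**

Let Assumption B hold.

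(i) $\hat\sigma_n^2-V=O_p(n^{-1/2})$. Hence $\sqrt{n\xi_n}\,(\hat\sigma_n^2-V)=o_p(1)$ whenever $\xi_n\to0$.

(ii) Suppose also that $\sigma$ is non-random, that $v$ is Lipschitz with $v_{\tau_j}>0$ for all $j$, and that $n\xi_n\to\infty$ and $n\xi_n^3\to0$. Then
$$\left(\frac{\sqrt{k_j}\,\big(\hat s_n^2(\tau_j)-v_{\tau_j}\big)}{\sqrt2\,v_{\tau_j}}\right)_{j=1,\dots,m}\Rightarrow N(0,\mathrm{Id}_m).\qquad\square$$

Part (i) contains the three cases of CW's Theorem 2.1. Part (ii) is their Theorem 2.2, normalized as in Section 2. The condition $n\xi_n^3\to0$ serves only to control the smoothing bias. A constant variance produces no such bias, which is why the test does not need the condition.

## 4. Concluding Remarks

The null distribution and the consistency of the Corradi–White test both follow from the expansion (2.3). The argument does not use the fact that the coefficients are functions of time or of the state. It therefore also covers stochastic volatility alternatives with continuous variance paths and pathwise bounded drift. It does rely on the windows being non-random, so it does not apply as it stands to estimators that smooth over the state variable, such as the one in CW's Theorem 3.1.

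## Appendix

**PROOF OF LEMMA 2.1**

Itô's formula for $(Y_t-Y_{i/n})^2$ gives
$$\eta_i=2n\int_{J_i}(Y_s-Y_{i/n})\,\sigma_s\,dW_s .$$
Suppose first that $v\le K$ for a constant $K$; continuity of $v$ is not used in this step. By the Itô isometry, $E(Y_s-Y_{i/n})^2\le K(s-i/n)$ for $s\in J_i$. By the isometry again, the $\eta_i$ are orthogonal, being integrals over non-overlapping intervals, and
$$E\eta_i^2\le4n^2K^2\int_0^{1/n}u\,du=2K^2 .$$

In general, apply this bound to $\sigma_s1_{\{s<T\}}$, where $T=\inf\{t:v_t\ge K\}\wedge1$. This replaces $Y_t$ by $Y_{t\wedge T}$, and leaves every $\eta_i$ unchanged on the event $\{\max_tv_t<K\}$. Chebyshev's inequality then gives, for all $K,\lambda>0$,
$$P\Big[\Big|\sum_{i\in I}\eta_i\Big|>\lambda\sqrt{|I|}\Big]\le P\big[\max_tv_t\ge K\big]+\frac{2K^2}{\lambda^2}.$$
Taking $K$ large and then $\lambda$ large proves that $\sum_{i\in I}\eta_i=O_p(\sqrt k)$.

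Write $Q=Q_{I,k}$. By the definition of $\eta_i$, the first two terms on the right of (2.3) add up to $Q(Y)$. The first is at most $(|I|/k)\max_tv_t$, so $Q(Y)=O_p(1)$. Now $\sqrt{Q(f)}$ is a multiple of the Euclidean norm of $(\Delta_if)_{i\in I}$, and $|\Delta_i(X-Y)|\le B/n$. The triangle inequality gives
$$\big|\sqrt{Q(X)}-\sqrt{Q(Y)}\big|\le\sqrt{Q(X-Y)}\le B\sqrt{\frac{|I|}{kn}} .$$
Thus $\sqrt{Q(X)}=\sqrt{Q(Y)}+O_p(n^{-1/2})$, and squaring yields (2.3). $\square$

**PROOF OF THEOREM 2.2**

Counting the integers in an interval gives $|I_j|=k_j+O(1)$. Hence Lemma 2.1 applies to each $\hat s_n^2(\tau_j)$, as well as to $\hat\sigma_n^2$.

(i) Here $\eta_i=\sigma_0^2(Z_i^2-1)$, where for each $n$ the variables $Z_i=\sqrt n\,\Delta_iW$ are independent standard normals. For either estimator, the first term of (2.3) is $\sigma_0^2|I|/k=\sigma_0^2+O(1/k)$. Therefore $\hat\sigma_n^2=\sigma_0^2+O_p(n^{-1/2})$, and
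$$\sqrt{k_j}\,\big(\hat s_n^2(\tau_j)-\hat\sigma_n^2\big)=\frac{\sigma_0^2}{\sqrt{k_j}}\sum_{i\in I_j}(Z_i^2-1)+O_p\big(k_j^{-1/2}+\xi_n^{1/2}\big).$$
The remainder is $o_p(1)$. For large $n$ the sets $I_1,\dots,I_m$ are disjoint, so the $m$ sums are independent. Each is a sum of $|I_j|\sim k_j$ i.i.d. variables whose law does not depend on $n$ and has mean $0$ and variance $2$. By the classical central limit theorem, the displayed variables converge jointly to $N(0,2\sigma_0^4\,\mathrm{Id}_m)$. Dividing by $\sqrt2\,\hat\sigma_n^2$ and using Slutsky's lemma gives $A_n\Rightarrow N(0,\mathrm{Id}_m)$, and so $M_n\Rightarrow\chi_m^2$.

(ii) The last two terms of (2.3) are $o_p(1)$. For $\hat\sigma_n^2$, the first term is $\int_{1/n}^1v_s\,ds$, which tends to $V$. For $\hat s_n^2(\tau_j)$, it is $|I_j|/k_j$ times an average of $v$ over times within $\xi_n+1/n$ of $\tau_j$, which tends to $v_{\tau_j}$ by continuity. Hence $\hat\sigma_n^2\xrightarrow{p}V$ and $\hat s_n^2(\tau_j)\xrightarrow{p}v_{\tau_j}$.

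If $V=0$, the continuous nonnegative function $v$ vanishes identically, and then $v_{\tau_j}=V$ for every $j$. The hypothesis therefore implies that $V>0$ and $0<D<\infty$ almost surely. By the continuous mapping theorem applied to (2.2), $M_n/(n\xi_n)\xrightarrow{p}D$. Finally, if $C_n=o(n\xi_n)$, then $(M_n-C_n)/(n\xi_n)\xrightarrow{p}D>0$, so $P[M_n>C_n]\to1$. $\square$

**PROOF OF COROLLARY 3.1**

(i) Take $I=\{1,\dots,n-1\}$ and $k=n$ in Lemma 2.1, and note that $\int_0^{1/n}v_s\,ds\le n^{-1}\max_tv_t$.

(ii) Put $u_i=n\int_{J_i}v_s\,ds$. Uniformly in $i\in I_j$ we have $u_i=v_{\tau_j}+O(\xi_n)$, which is positive for large $n$. Since $\sigma$ is non-random, the variables $Z_i=\sqrt{n/u_i}\,\Delta_iY$, $i\in I_1\cup\dots\cup I_m$, are independent standard normals, and $\eta_i=u_i(Z_i^2-1)$. By (2.3),
$$\sqrt{k_j}\,\big(\hat s_n^2(\tau_j)-v_{\tau_j}\big)=\frac1{\sqrt{k_j}}\sum_{i\in I_j}u_i(Z_i^2-1)+O_p\big((n\xi_n^3)^{1/2}+k_j^{-1/2}+\xi_n^{1/2}\big).$$
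Replacing $u_i$ by $v_{\tau_j}$ changes the right side by a centered variable with variance $O(\xi_n^2)$. The conclusion now follows from the i.i.d. central limit theorem, as in the proof of Theorem 2.2(i). $\square$
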